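# Min-max abstention is optimal for every class of classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When test examples are not distributed like training examples, a learner can protect itself by abstaining at a fixed cost $\alpha$. Kalai and Kanade gave a min-max abstention rule whose loss exceeds $\alpha$ times the statistical distance between the two distributions by $O(d\log n/n)$, for binary classes of VC dimension $d$. We prove that no learner improves on the worst-case excess of this rule by more than a universal constant factor. This holds separately for every class, with any number of labels, at every sample size and every cost $\alpha\le 1/2$.

Up to constants, the optimal excess is $\alpha$ times the fraction of a clean test set that can be covered by the errors of about $1/\alpha$ consistent hypotheses. The lower bound holds even if the learner is told the test distribution. We also give matching bounds for Kalai and Kanade's refined divergence and for adversarial test examples. For halfspaces we determine the rate in all parameters, and find that its dependence on $\alpha$ changes between dimensions three and four.

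## 1 Introduction

Classifiers are often applied to examples unlike those they were trained on. If the test distribution $Q$ has mass where the training distribution $P$ has none, no amount of training data guarantees accuracy. Goldwasser, Kalai, Kalai and Montasser [GKKM20] showed that guarantees become possible if the learner sees the unlabeled test examples and may abstain on some of them. Kalai and Kanade [KK21] (henceforth KK) studied this setting with Chow's fixed abstention cost [Cho57].

In their model the learner knows a class $F$. It receives training examples $\bar{\mathbf x}\sim P^n$, labeled by an unknown $f\in F$, and unlabeled test examples $\mathbf x\sim Q^n$. It outputs predictions $\hat{\mathbf y}$ and abstention probabilities $\mathbf a\in[0,1]^n$, and its loss is
$$\ell_{\mathbf x}(f,\hat{\mathbf y},\mathbf a):=\frac1n\sum_{i=1}^n\Big(\alpha a_i+(1-a_i)\mathbf 1[\hat y_i\ne f(x_i)]\Big).$$
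We call $\mathbb E[\ell_{\mathbf x}]-\alpha|P-Q|_{\rm TV}$ the *excess* of the learner.

Let $V\subseteq F$ be the version space, the set of functions consistent with the training labels. KK's Min-Max Abstention rule (MMA) fits any $h\in V$, predicts $h(\mathbf x)$, and abstains according to
$$\hat{\mathbf a}\in\arg\min_{\mathbf a\in[0,1]^n}\ \max_{g\in V}\ \ell_{\mathbf x}(g,h(\mathbf x),\mathbf a).\tag{1}$$
For binary classes of VC dimension $d$, they bound its excess by $2d\lg(3n)/n$.

One might expect other learners to do much better on particular classes. MMA uses an arbitrary consistent predictor. In ordinary learning such a predictor can lose a logarithmic factor, and with many labels it can fail on a learnable class. MMA also treats all of $V$ as equally plausible, and makes no attempt to estimate where $Q$ differs from $P$. We show that neither of these costs more than a universal constant factor, on any class.

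The quantity that governs the problem is the following. For an integer $m\ge1$ and a test sequence $\mathbf z$, let
$$\Gamma_m(f,\bar{\mathbf x},\mathbf z):=\max_{g_1,\dots,g_m\in V}\big|\{i:\ g_j(z_i)\ne f(z_i)\text{ for some }j\}\big|.$$
Throughout, $m:=\lfloor 1/(2\alpha)\rfloor$ and
$$\Delta_n=\Delta_n(F,\alpha):=\sup_{P,\ f\in F}\ \mathbb E_{\bar{\mathbf x},\mathbf z\sim P^n}\Big[\tfrac1n\Gamma_m(f,\bar{\mathbf x},\mathbf z)\Big].$$
This definition involves no distribution shift. For $m=1$ it is the test error of the worst consistent hypothesis. For $m\ge n$ it is the mass of the whole region where the version space disagrees.

**Interpretation.** Even when $P=Q$, a training sample leaves gaps on which consistent hypotheses disagree. Our lower bound turns such gaps into real blind spots, which the learner cannot reliably tell apart from gaps left by chance. Abstaining on a real blind spot is paid for by the term $\alpha|P-Q|_{\rm TV}$, but abstaining on a chance gap is not. A blind spot adds only $\alpha$ times its mass to that term, so the adversary can afford about $1/\alpha$ of them and hide the target's errors in one. This is why unions of $m$ error sets appear.

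### 1.1 Results for every class

In all statements, $n\ge2$, $\alpha\in(0,1/2]$, and $F$ is any nonempty class of functions between countable sets. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Let $R_n(F,\alpha)$ be the minimax excess: the infimum over learners of the supremum over $P$, $Q$ and $f\in F$.

**Theorem 1 (Optimality).**

(a) *MMA has excess at most $9\alpha\Delta_n$ for all $P,Q,f$.*

(b) *Every learner, even one that is told $Q$, has worst-case excess at least $\alpha\Delta_n/480$. Hence*
$$R_n(F,\alpha)\asymp\alpha\Delta_n.$$

(c) *For $1\le\beta\le1/(2\alpha)$, every such learner satisfies*
$$\sup_{P,Q,f}\Big(\mathbb E[\ell_{\mathbf x}]-\beta\alpha|P-Q|_{\rm TV}\Big)\ge\frac{\alpha\Delta_n}{1440\,\beta^2}.$$

Part (c) shows that the rate survives relaxing the coefficient of the statistical distance by a constant factor.

KK extend their guarantee in two directions, and we settle both. The first replaces statistical distance by the smaller divergence
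$$\mathrm D_k(P\|Q):=\sum_x\max\{Q(x)-kP(x),0\},\qquad k\ge1,$$
and measures the loss on future examples from $Q$.

**Theorem 2 (Refined divergence and generalization).** *For $1\le k\le n/2$,*
$$\inf_{\rm learners}\ \sup_{P,Q,f}\Big(\mathbb E[\ell_{\mathbf x}]-\alpha\,\mathrm D_k(P\|Q)\Big)\asymp\alpha\,\Delta_{\lfloor n/k\rfloor}.$$
*MMA attains this rate for all such $k$ at once. The rate is the same if the learner must output a selective classifier that is evaluated on a fresh example from $Q$.*

The second extension lets an adversary replace a clean test set $\mathbf z\sim P^n$ by any $\mathbf x$. Say that a learner is *$(\epsilon,\delta)$-robust* if, for all $P$ and $f$, with probability at least $1-\delta$ over $\bar{\mathbf x},\mathbf z\sim P^n$ and its own coins,
$$\ell_{\mathbf x}\le\frac\alpha n\big|\{i:x_i\ne z_i\}\big|+\epsilon\qquad\text{for all }\mathbf x.$$
Call $F$ *nontrivial* if two distinct members agree at some point. Otherwise a single example determines the target.

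**Theorem 3 (Adversarial test examples).** *There is a universal $\delta_0>0$ such that, for nontrivial $F$ and $0<\delta\le\delta_0$, the infimum of $\epsilon$ over $(\epsilon,\delta)$-robust learners is*
$$\asymp\ \alpha\min\Big\{1,\ \Delta_n+\frac{\ln(1/\delta)}n\Big\}.$$
*MMA attains this for all such $\delta$ at once.*

KK's bound in this setting is $(2d\lg 2n+\lg(1/\delta))/n$. Theorem 3 shows in particular that its confidence term can be multiplied by $O(\alpha)$.

For fixed $\alpha$, the rate is a familiar quantity. Let
$$e_n(F):=\sup_{P,f}\ \mathbb E_{\bar{\mathbf x}\sim P^n}\Big[\sup_{g\in V}P(g\ne f)\Big]$$
be the error of the *worst* consistent learner in ordinary learning.

**Theorem 4 (The worst consistent learner).** $\alpha\,e_n(F)\lesssim R_n(F,\alpha)\lesssim e_n(F)$.

A learner that knows both $P$ and $Q$ can abstain with probability $\max\{1-P(x)/Q(x),0\}$ and otherwise use any predictor. Its excess is then at most the error of the *best* ordinary learner. Once $P$ is unknown, at fixed $\alpha$ every learner is held to the rate of the worst consistent one.

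### 1.2 Results for halfspaces and other binary classes

Theorem 1 reduces the computation of a minimax rate to a question about unions of sets. Write $\operatorname{Log}t:=\max\{1,\ln t\}$.

**Theorem 5 (Rates).** *Up to universal constants, $R_n(F,\alpha)$ is as follows.*

| Class | Minimax excess |
|---|---|
| Halfspaces in $\mathbb Q^1$ | $\alpha/n$ |
| Halfspaces in $\mathbb Q^2$ or $\mathbb Q^3$ | $\min\{\alpha,\ \frac1n\operatorname{Log}(\alpha n)\}$ |
| Halfspaces in $\mathbb Q^d$, $d\ge4$ | $\min\{\alpha,\ \frac dn\operatorname{Log}(n/d)\}$ |
| Sets of at most $d\ge1$ points in an infinite domain | $\min\{\alpha,\ \frac dn\operatorname{Log}(\alpha n/d)\}$ |
| Parities on $\{0,1\}^d$, $d\ge2$ | $\alpha\min\{1,d/n\}$ |

In dimension at most three, cheaper abstention lowers the excess for halfspaces. From dimension four on, it gives no gain until abstaining on everything is already optimal up to a constant. For parities with $n\ge d$, KK's bound is loose by a factor of order $(\log n)/\alpha$, although their rule is optimal.

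**Contributions and organization.** The main contribution is a lower-bound construction that works for every class and needs no combinatorial structure. Section 2 sharpens the analysis of MMA, and Section 3 gives the construction. Section 4 gives tools for estimating $\Delta_n$. Proofs are deferred to Appendix B.

### 1.3 Related work

For classes of VC dimension $d$, [GKKM20] prove bounds of order $\sqrt{d/n}$, tight up to logarithms, in a model that counts abstentions under $P$ separately from errors under $Q$. KK obtain fast rates with Chow's loss. Their lower bound concerns the $\alpha/\sqrt n$ fluctuations of a test sample from $Q$, and does not constrain the expected excess. Tight tradeoffs are also known for sequential prediction with adversarial injections [EG26, BEGNY26], where the protocol and the loss are different.

The closest class-by-class result is due to Jiang [Jia26], who determines the minimax Chow risk of every binary class with no shift and no unlabeled data. The rates there are different. For example, halfspaces have rate $\min\{\alpha,d/n\}$ in every dimension $d\ge2$.

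The error $e_n$ of the worst consistent learner has been studied extensively [HLW94, AO07, Han16, ZH16]. Lower bounds on it concern badly chosen algorithms, and Theorem 4 converts each of them into a lower bound for all abstaining learners. For instance, [DSBS15] give a PAC learnable multiclass class on which a consistent learner fails. For that class, $R_n$ does not tend to zero.

Our construction borrows several ideas. It uses the classical ghost sample, and a heavy point as in [EHKV89]. That a well-spread random set is hard to recover after it has been planted is the idea behind the proof by Mossel, Niles-Weed, Sun and Zadik [MNSZ22] of the spread lemma [ALWZ21]. We control the posterior by a change of measure on selector variables, as in information-theoretic generalization bounds [RZ16, SZ20]. The new steps are to obtain the planted set from the version space itself, and to plant $m$ error sets at once so that the bound is uniform in $\alpha$.

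### 1.4 Definitions

The instance space $X$ and the label space $Y$ are countable, and $F\subseteq Y^X$. Learners may be randomized, and their predictions need not come from $F$. We have $|P-Q|_{\rm TV}=\mathrm D_1(P\|Q)$. The choice of $m$ gives
$$2\alpha\le 1/m\le4\alpha.$$
An *$m$-fold error set* for $f$ is a set $\{x:g_j(x)\ne f(x)\text{ for some }j\}$ with $g_1,\dots,g_m\in F$, not necessarily distinct. Its *trace* on a sequence is the set of indices whose points it contains. Halfspaces are closed and affine, and include the two constant functions. Relative entropy, written $\mathrm{KL}$, uses natural logarithms.

## 2 Information-theoretic upper bounds

KK analyze MMA by comparing it with the rule that abstains exactly on the corrupted examples. We compare it with a rule that also abstains on a largest union of $m$ error sets. No further consistent hypothesis can make many errors outside such a union.

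**Lemma 1 (Adversarial loss).** *For all $f\in F$, all $\bar{\mathbf x},\mathbf z,\mathbf x\in X^n$ and all $h\in V$, the output of MMA satisfies*
$$\ell_{\mathbf x}(f,h(\mathbf x),\hat{\mathbf a})\le\frac\alpha n\big|\{i:x_i\ne z_i\}\big|+\frac{9\alpha}n\,\Gamma_m(f,\bar{\mathbf x},\mathbf z).$$

Bounds under covariate shift follow by coupling $\mathbf x$ with a clean test set. Solving (1) only to additive accuracy $\eta$ adds $\eta$ to each upper bound. By Lemma 4(c) below, $\eta=\alpha/n$ loses only a constant factor on nontrivial classes.

## 3 The construction (for every class)

The construction turns any distribution $P_0$ and any $f\in F$ into a random covariate-shift instance. Its parameters are an integer $r\ge2$, reals $k\ge1$ and $\beta\in[1,1/(2\alpha)]$, and an event $\mathcal E\subseteq X^r\times X^r$ of probability $\rho>0$ under $P_0^{2r}$. For Theorem 1(b) it is enough to take $r=n$ and $k=\beta=\rho=1$. Set
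$$m_\beta:=\Big\lfloor\frac1{2\beta\alpha}\Big\rfloor,\qquad p:=\frac1{20\beta},\qquad w:=\frac1{4\beta}\min\Big\{\frac1r,\frac kn\Big\}.$$

---

**Construction PLANT**

1. Draw $(\mathbf v,\mathbf v')\sim P_0^r\times P_0^r$ conditioned on $\mathcal E$. By a fixed rule, choose $g_1,\dots,g_{m_\beta}\in F$ that agree with $f$ on $\mathbf v$ and attain $\Gamma_{m_\beta}(f,\mathbf v,\mathbf v')$.

2. Draw $I$ uniformly from $[r]$. Form $T\subseteq[r]\setminus\{I\}$ by including each index independently with probability $p$. Let $u_i:=v'_i$ for $i\in T$, and $u_i:=v_i$ otherwise. The *hidden set* is
$$H:=\{i\in[r]:\ g_j(u_i)\ne f(u_i)\text{ for some }j\}.$$

3. Define two distributions on $[r]$. The distribution $Q^\circ$ gives mass $w$ to each $i\ne I$. The distribution $P^\circ_H$ gives mass $0$ to $H$ and mass $w/k$ to each $i\notin H\cup\{I\}$. Both put their remaining mass on $I$.

4. Let $P$ and $Q$ be the images of $P_H^\circ$ and $Q^\circ$ under $i\mapsto u_i$. The target is $g_J$, for an independent uniform $J\in[m_\beta]$.

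---

Let $\gamma:=\mathbb E[\Gamma_{m_\beta}(f,\mathbf v,\mathbf v')]$, with $(\mathbf v,\mathbf v')$ drawn as in step 1. Every $g_j$ agrees with $f$ on $\mathbf v$, so
$$H\subseteq T\qquad\text{and}\qquad\mathbb E|H|=p\Big(1-\frac1r\Big)\gamma\ge\frac{\gamma}{40\beta}.\tag{2}$$
Also $P_H^\circ(I)\ge Q^\circ(I)\ge3/4$. Merging indices that carry the same point cannot increase $\mathrm D_k$, so
$$\mathrm D_k(P\|Q)\le\mathrm D_k(P_H^\circ\|Q^\circ)=w|H|.\tag{3}$$

Generate the learner's training examples from indices $S\sim(P_H^\circ)^n$, and its test examples from independent indices $i_1,\dots,i_n\sim Q^\circ$. Let
$$W:=(I,\mathbf u,S),\qquad\pi_i:=\Pr[i\in H\mid W].$$
Since $S$ avoids $H$, the training labels are those of $f$. Thus $W$ determines both the labeled training sample and $Q$. Given $W$, the test indices are independent of $H$ and of the target.

The key fact is that the learner remains unsure which indices are hidden. Since $\mathbb E\sum_i\pi_i^2=\mathbb E\sum_{i\in H}\pi_i$, the next lemma says that when $\beta=\rho=1$, a hidden index has posterior probability at most $1/3$ on average.

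**Lemma 2 (Posterior bound).**
$$2\,\mathbb E\sum_i\pi_i^2\le\frac{2}{3\beta}\,\mathbb E|H|+\ln\frac1\rho.$$

Intuitively, locating $H$ means locating $|H|$ members of the sparse random set $T$, and the training sample carries too little information for that. At an uncertain index, every action then costs more than the learner is allowed for the shift.

**Lemma 3 (Lower bound).** *For every learner, even one that is told $Q$, the average over PLANT of $\mathbb E[\ell_{\mathbf x}]-\beta\alpha\,\mathrm D_k(P\|Q)$ is at least*
$$\frac\alpha4\min\Big\{\frac1r,\frac kn\Big\}\Big(\frac\gamma{120\beta}-\beta\ln\frac1\rho\Big).$$

Lemma 3 applies to MMA too. Comparing it with Theorem 1(a) gives the regularity properties needed for Theorems 2 and 3.

**Lemma 4 (Regularity).**

(a) *$\Delta_n\le\Delta_r$ for $1\le r\le n$.*

(b) *$r\Delta_r\le4320\,n\Delta_n$ for $2\le r\le n$.*

(c) *If $F$ is nontrivial, then $n\Delta_n\ge1/4$.*

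(d) *For all $P$, $f\in F$ and $\delta\in(0,1)$,*
$$\Pr_{\bar{\mathbf x},\mathbf z\sim P^n}\Big[\Gamma_m(f,\bar{\mathbf x},\mathbf z)>4320\,n\Delta_n+120\ln\tfrac1\delta\Big]\le\delta.$$

## 4 Binary classification

Theorem 5 uses three estimates of $\Delta_n$. They adapt standard arguments to unions: symmetrization, the leave-one-out bound of [Han16], and the coupon-collector bounds for consistent learners [HLW94, AO07].

The *star number* of $F$ is the largest $s$ for which there are points $x_1,\dots,x_s$ and functions $f,g_1,\dots,g_s\in F$ with $g_i(x_j)\ne f(x_j)$ exactly when $i=j$.

**Lemma 5 (Estimating $\Delta_n$).**

(a) *If, for every $f$, the $m$-fold error sets have at most $K$ traces on any $2n$ points, then $\Delta_n\le(\lg K+2)/n$.*

(b) *If $F$ has star number $s$, then $\Delta_n\le s/(n+1)$.*

(c) *Let $2\le N\le n$ and $1\le b\le N$ be integers. Suppose that, for some $f$ and some $N$ distinct points, every subset of at most $b$ of the points is the trace of an $m$-fold error set. Then*
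$$\Delta_n\ge\frac b{32n}\max\{1,\log_{16}(N/b)\}.$$

We also use the known VC dimension of unions of $m$ halfspaces. It is $2m+1$ in the plane [BEHW89], at most $4m$ in dimension three [DG95], and $\Omega(dm\log m)$ in dimension $d\ge4$ [CKM18, Theorem 1]. These results are stated over $\mathbb R^d$. They hold over $\mathbb Q^d$ because a shattered finite set stays shattered under small perturbations.

## 5 Conclusions

For every class of classifiers, min-max abstention attains the optimal excess up to a universal constant, under both covariate shift and adversarial corruption. Neither a better predictor nor exact knowledge of the test distribution improves the rate. It would be interesting to know whether a similarly simple rule is optimal for every class with noisy labels, or with far fewer test examples than training examples.

## 6 Limitations and societal impact

The results concern noiseless classification with $\alpha\le1/2$, and do not address KK's regression theorem. Optimality holds for each class but in the worst case over distributions, so other learners may do better on a particular pair $P,Q$. We have not optimized the constants. The excess is an average over the test set, and does not control how abstentions are shared among groups of people.

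## A Summary of notation

| Symbol | Meaning |
|---|---|
| $\alpha$, $m$ | abstention cost, and $\lfloor1/(2\alpha)\rfloor$ |
| $\bar{\mathbf x},\mathbf x,\mathbf z$ | training, test and clean test examples |
| $\Gamma_m$ | most test examples covered by the errors of $m$ consistent functions |
| $\Delta_n$ | worst-case mean of $\Gamma_m/n$ with no shift |
| $\mathbf u$, $I$ | points of the planted instance, and its heavy index |
| $T$, $H$ | swapped indices, and hidden indices |
| $W$, $\pi_i$ | the triple $(I,\mathbf u,S)$, and the posterior probability that $i\in H$ |

## B Deferred proofs

Lemmas 1, 2, 3 and 5 do not rely on any of the theorems. Theorem 1 uses Lemmas 1 and 3, and Lemma 4 then uses Theorem 1(a).

### B.1 Proofs of the theorems

**Proof of Theorem 1.** For (a), couple $\mathbf x\sim Q^n$ with $\mathbf z\sim P^n$, independently of $\bar{\mathbf x}$, so that $\Pr[x_i\ne z_i]=|P-Q|_{\rm TV}$. Then take expectations in Lemma 1.

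For (b) and (c), apply Lemma 3 with $r=n$, $k=1$ and no conditioning. The resulting bound is $\alpha\gamma/(480\beta n)$. For $\beta=1$, the supremum of $\gamma$ over $P_0$ and $f$ is $n\Delta_n$, which proves (b).

For general $\beta$ we have $m/m_\beta\le2\beta$. Any $m$ functions can therefore be split into at most $3\beta$ groups of size at most $m_\beta$. Hence $\Gamma_m\le3\beta\,\Gamma_{m_\beta}$, and the supremum of $\gamma$ is at least $n\Delta_n/(3\beta)$. This proves (c). ∎

**Proof of Theorem 2.** Let $r=\lfloor n/k\rfloor\ge2$, so that $1/(2r)\le k/n\le1/r$. Lemma 3 with $\beta=\rho=1$ gives the lower bound $\alpha\Delta_r/960$.

For the upper bound we may assume $F$ is nontrivial, since otherwise $V=\{f\}$ and MMA has zero loss. Choose a distribution $Q'$ with $\min\{Q,kP\}\le Q'\le kP$ pointwise. One exists because the lower function has total mass at most $1$ and the upper function has total mass at least $1$. Then $|Q-Q'|_{\rm TV}\le\mathrm D_k(P\|Q)$. Coupling $\mathbf x$ with $\mathbf z\sim(Q')^n$ in Lemma 1 gives
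$$\mathbb E[\ell_{\mathbf x}]\le\alpha\,\mathrm D_k(P\|Q)+9\alpha\,\mathbb E\big[\Gamma_m(f,\bar{\mathbf x},\mathbf z)/n\big].$$

Keep each training example $x$ independently with probability $Q'(x)/(kP(x))$. The number kept is $N\sim\mathrm{Bin}(n,1/k)$, and given $N$ the kept examples are i.i.d. from $Q'$. Discarding the others can only enlarge $V$. Restricting to $N$ random test positions, as in the proof of Lemma 4(a), gives $\mathbb E[\Gamma_m/n\mid N]\le\Delta_N$ for $N\ge1$.

By Lemma 4, this conditional mean is at most

- $\Delta_r$ if $N\ge r$;
- $4320\,r\Delta_r/N$ if $2\le N<r$;
- $1\le4r\Delta_r$ if $N\le1$.

In every case it is at most $\Delta_r\big(1+6480\,r/(N+1)\big)$. Since $\mathbb E[1/(N+1)]\le k/(n+1)\le1/r$, we obtain $\mathbb E[\Gamma_m/n]\le6481\,\Delta_r$.

For loss on a fresh example, use KK's conversion: put the fresh example in a uniformly random test position and return MMA's decision there. The expected loss is unchanged. Conversely, a learner told $Q$ can draw its own unlabeled sample, build any selective classifier from it, and apply that classifier to $\mathbf x$. So the lower bound also carries over. ∎

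**Proof of Theorem 3.** The upper bound follows from Lemma 1, Lemma 4(d) and $\Gamma_m\le n$. For the lower bound, fix an $(\epsilon,\delta)$-robust learner. Necessarily $\epsilon\ge0$. We treat the two terms separately.

*The confidence term.* Take $f,g\in F$ that agree at a point $\xi_0$ and differ at a point $\xi_1$. Let $P$ give mass $q:=\min\{1/2,\ln(1/\delta)/(4n)\}$ to $\xi_1$ and the rest to $\xi_0$, and let $\mathbf x=\mathbf z$. Assume $\delta<1/256$, so that $qn\ge1$.

The training sample misses $\xi_1$ with probability $(1-q)^n\ge e^{-2qn}\ge\sqrt\delta$. Independently, by the Paley–Zygmund inequality, the test set contains at least $qn/2$ copies of $\xi_1$ with probability at least $1/8$.

When both events occur, the learner's input is the same for $f$ and $g$, and its losses against the two targets sum to at least $2\alpha$ at each copy. So for one of the targets, the loss is at least $\alpha q/2$ with probability at least $\sqrt\delta/16>\delta$. Hence
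$$\epsilon\ge\alpha q/2\gtrsim\alpha\min\{1,\ln(1/\delta)/n\}.$$

*The term $\alpha\Delta_n$.* Run PLANT with $r=n$ and $k=\beta=\rho=1$, on a pair $P_0,f$ with $\gamma\ge n\Delta_n/2$. Then $w=1/(4n)$. Let
$$L:=\{l\in[n]:i_l\in H\},\qquad Z:=|L|,\qquad\mu:=\mathbb EZ=\tfrac14\mathbb E|H|\ge n\Delta_n/320.$$
Given $H$, the variable $Z$ is binomial with mean $|H|/4$, and $|H|\le\Gamma_m(f,\mathbf v,\mathbf v')$. Integrating the tail in Lemma 4(d), and then using Lemma 4(c), gives
$$\mathbb EZ^2\le\mathbb E\,\Gamma_m^2\lesssim(n\Delta_n+1)^2\lesssim\mu^2.\tag{4}$$

Put $z_l=u_I$ for $l\in L$, and $z_l=x_l$ otherwise. Given steps 1–3 of PLANT, $\mathbf z$ has law $P^n$ and is independent of the training sample. It differs from $\mathbf x$ in at most $Z$ places.

The learner's input is the same for all $m$ possible targets. Call $j$ *good* if its loss against $g_j$ is at most $\alpha Z/n+\epsilon$, and *bad* otherwise. By robustness, given steps 1–3, each $j$ is bad with probability at most $\delta$.

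Partition $H$ into $H_1,\dots,H_m$ by assigning $i$ to the first $j$ with $g_j(u_i)\ne f(u_i)$. Let $L_j:=\{l:i_l\in H_j\}$ and $Z_{\rm bad}:=\sum_{j\text{ bad}}|L_j|$. Given steps 1–3, $|L_j|$ is binomial with mean $|H_j|/4$, which is either $0$ or at least $1/4$. Its second moment is therefore at most five times its squared mean. By Cauchy–Schwarz,
$$\mathbb EZ_{\rm bad}\le\sqrt{5\delta}\,\mu.\tag{5}$$

Let $b_l:=1-(1-a_l)\mathbf 1[\hat y_l=f(x_l)]$ be the probability that the learner does not answer $f(x_l)$. For $\mathbf c\in[0,1]^n$ define
$$\Phi(\mathbf c):=Z+\sum_lc_l-3\sum_{l\in L}c_l.$$
Against $g_j$, $n$ times the loss is at least $\alpha\sum_{l\notin L}b_l+\sum_{l\in L_j}(1-b_l)$. If there is a good $j$, take the good $j$ for which the second sum is largest. Since $1/m\ge2\alpha$, that sum is at least $2\alpha\big(Z-Z_{\rm bad}-\sum_{l\in L}b_l\big)$. Rearranging the inequality that defines goodness gives
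$$\Phi(\mathbf b)\le n\epsilon/\alpha+2Z_{\rm bad}.\tag{6}$$

Now truncate. Set $K:=\mu/\sqrt\delta$, and let $\mathbf c:=\mathbf b$ if $\sum_lb_l\le K$ and $\mathbf c:=\mathbf 0$ otherwise. We claim that always
$$\Phi(\mathbf c)\le n\epsilon/\alpha+2Z_{\rm bad}+3Z^2/K+K\cdot\mathbf 1[\text{no }j\text{ is good}].\tag{7}$$
There are three cases.

- If no $j$ is good, then $\Phi(\mathbf c)\le Z+K=Z_{\rm bad}+K$.
- If some $j$ is good and $\sum_l b_l\le K$, then (6) applies directly.
- If some $j$ is good and $\sum_lb_l>K$, then $\Phi(\mathbf c)=Z$. When $Z>K/3$, this is at most $3Z^2/K$. When $Z\le K/3$, we have $\Phi(\mathbf b)\ge K-2Z\ge Z$, and (6) applies.

By (4), (5) and (7), $\mathbb E\,\Phi(\mathbf c)\le n\epsilon/\alpha+C\sqrt\delta\,\mu$ for a universal $C$.

On the other hand, $\mathbf c$ is determined by $W$, the test indices and the learner's coins. Given these, $l\in L$ has probability $\pi_{i_l}$. For $c,\pi\in[0,1]$ we have $c(1-3\pi)\ge-\frac94\pi^2$, because $(1-\frac32\pi)^2\ge0$. Therefore, by Lemma 2,
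$$\mathbb E\,\Phi(\mathbf c)\ge\mathbb E\sum_l\Big(\pi_{i_l}-\tfrac94\pi_{i_l}^2\Big)=\tfrac14\,\mathbb E\sum_i\Big(\pi_i-\tfrac94\pi_i^2\Big)\ge\tfrac1{16}\,\mathbb E|H|=\frac\mu4.$$
If $C\sqrt\delta\le1/8$, it follows that $\epsilon\ge\alpha\mu/(8n)\ge\alpha\Delta_n/2560$. ∎

**Proof of Theorem 4.** For each training sample and each $g\in V$, we have $P(g\ne f)\le\mathbb E_{\mathbf z}[\Gamma_m/n]$. So $e_n\le\Delta_n$, and Theorem 1(b) gives the first inequality.

For the second, consider the following learner that is told $Q$. It fits $h\in V$ and chooses an abstention function $a:X\to[0,1]$ that minimizes, to within $\eta>0$,
$$\sup_{g\in V}\ \mathbb E_{x\sim Q}\big[\alpha a(x)+(1-a(x))\mathbf 1[g(x)\ne h(x)]\big].$$
Since $f\in V$, this quantity bounds its expected loss given the training sample.

The choice $a=\max\{1-P/Q,0\}$ on the support of $Q$ satisfies $\mathbb E_Q[a]=|P-Q|_{\rm TV}$ and $(1-a)Q\le P$. Its value is therefore at most $\alpha|P-Q|_{\rm TV}+2\sup_{g\in V}P(g\ne f)$. So the learner has excess at most $2e_n+\eta$.

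Applying Theorem 1(b) to this learner and letting $\eta\to0$ gives $\alpha\Delta_n\le960\,e_n$. Theorem 1(a) completes the proof. ∎

**Proof of Theorem 5.** By Theorem 1 and $m\asymp1/\alpha$, it suffices to estimate $\Delta_n$. Write
$$\psi(t):=\min\{1,(t/n)\operatorname{Log}(n/t)\}.$$
Changing $t$ by a constant factor changes $\psi(t)$ by at most a constant factor. By Sauer's lemma, a family of VC dimension at most $t\le2n$ has at most $(2en/t)^t$ traces on $2n$ points. When $t>2n$ we use $\Delta_n\le1$ instead.

*Sets of at most $d$ points.* Every $m$-fold error set has at most $(m+1)d$ points, so Lemma 5(a) gives $\Delta_n\lesssim\psi(md)$. Lemma 5(c) with $f=0$, $N=n$ and $b=\min\{md,n\}$ gives the reverse inequality.

*Parities.* In a star, the linear functionals $g_i+f$ are dual to the points $x_i$. The points are thus linearly independent, and $s\le d$. The unit vectors are shattered. Lemma 5(b), and Lemma 5(c) with $b=N=\min\{d,n\}$, give $\Delta_n\asymp\min\{1,d/n\}$.

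*Halfspaces, $d=1$.* A star cannot contain three points with the same $f$-label, since no halfspace flips only the middle one. So $s\le4$. Two points are shattered, and Lemma 5(b) and (c) give $\Delta_n\asymp1/n$.

*Halfspaces, a lower bound for all $d\ge2$.* Take $f=0$ and the points $(t,t^2,\dots,t^d)$ for $t\in[n]$. For $A\subseteq[n]$ with $|A|\le d/2$, the inequality $\prod_{t'\in A}(t-t')^2\le0$ defines a halfspace with trace $A$. Lemma 5(c) with $N=n$ and $b=\min\{m\lfloor d/2\rfloor,n\}$ gives
$$\Delta_n\gtrsim\psi(md).\tag{8}$$

*Halfspaces, $d\in\{2,3\}$.* On a finite set, an $m$-fold error set coincides with one union of $m$ halfspaces where $f=0$, and with another where $f=1$. Such unions have VC dimension at most $4m$. Squaring Sauer's bound and applying Lemma 5(a) gives $\Delta_n\lesssim\psi(m)$, which matches (8).

*Halfspaces, $d\ge4$.* We show that $\Delta_n\asymp\min\{1,(md/n)\operatorname{Log}(n/d)\}$. If $md\ge n$, this follows from (8) and $\Delta_n\le1$. So suppose $md<n$.

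There are at most $(2en/(d+1))^{(d+1)m}$ traces on $2n$ points, and Lemma 5(a) gives the upper bound. For the lower bound, unions of $m$ halfspaces shatter some $M\ge2$ points with $M\gtrsim md\ln m$. Lemma 5(c) with $f=0$ and $b=N=\min\{M,n\}$ gives
$$\Delta_n\gtrsim\min\{1,(md/n)\ln m\}.$$
Combine this with (8), using $\operatorname{Log}(n/d)\le\operatorname{Log}(n/(md))+\ln m$. ∎

### B.2 Proof from Section 2: the upper bound

**Proof of Lemma 1.** Let $M:=\{i:x_i\ne z_i\}$, and for $g\in V$ let $B_g:=\{i:g(z_i)\ne f(z_i)\}$. Let $B=B_{g_1}\cup\dots\cup B_{g_m}$ be a largest union of $m$ such sets, so $|B|=\Gamma_m$.

For some $j$, at most $|B|/m$ indices are covered by $B_{g_j}$ alone. Replacing this $g_j$ by any $g\in V$ gives a union of size at least $|B|-|B|/m+|B_g\setminus B|$. By maximality,
$$|B_g\setminus B|\le|B|/m\le4\alpha|B|\qquad\text{for all }g\in V.$$

Consider abstaining exactly on $M\cup B$. If $i\notin M\cup B$ and $g(x_i)\ne h(x_i)$, then $i\in(B_g\cup B_h)\setminus B$. So for every $g\in V$, this choice has loss at most
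$$\frac1n\big(\alpha|M|+\alpha|B|+8\alpha|B|\big).$$
The minimum in (1) is no larger, and it bounds the loss of MMA because $f\in V$. ∎

### B.3 Proofs from Section 3: the construction

**Proof of Lemma 2.** Let $\nu_I$ be the law of $T$ given $I$ in step 2. Compare PLANT with a reference experiment that differs in two ways. The pair $(\mathbf v,\mathbf v')$ is not conditioned on $\mathcal E$, and $S$ is drawn from $(P_\emptyset^\circ)^n$ whatever $H$ is.

In the reference experiment, $\mathbf u$ has law $P_0^r$ given $(I,T)$, and the law of $S$ given everything else depends only on $I$. So in that experiment the law of $T$ given $W$ is $\nu_I$.

The distributions $P_H^\circ$ and $P_\emptyset^\circ$ differ only in that mass $w|H|/k$ has moved from $H$ to $I$. Since $P_\emptyset^\circ(I)\ge3/4$ and $w\le k/(4\beta n)$,
$$\mathrm{KL}(P_H^\circ\|P_\emptyset^\circ)=P_H^\circ(I)\ln\Big(1+\frac{w|H|/k}{P_\emptyset^\circ(I)}\Big)\le\frac43\cdot\frac{w|H|}k\le\frac{|H|}{3\beta n}.$$
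By the chain rule, the relative entropy of $(\mathbf v,\mathbf v',I,T,S)$ between the two experiments is at most $\ln(1/\rho)+\mathbb E|H|/(3\beta)$. The pair $(W,T)$ is a function of these variables. Data processing and a second use of the chain rule give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T\mid W)\,\big\|\,\nu_I\big)\le\ln\frac1\rho+\frac{\mathbb E|H|}{3\beta},\tag{9}$$
where the expectation and the conditional law are those of PLANT.

Fix $W$. Apply the Donsker–Varadhan inequality, $\mathbb E_{\nu'}[\phi]\le\mathrm{KL}(\nu'\|\nu)+\ln\mathbb E_\nu[e^\phi]$, to the function $\phi(T):=2\sum_{i\in T}\pi_i$. Since $H\subseteq T$,
$$\mathbb E[\phi(T)\mid W]\ge2\sum_i\pi_i^2.$$
Under $\nu_I$ the memberships are independent. Using $e^{2\pi}-1\le(e^2-1)\pi$ on $[0,1]$, and $(e^2-1)/20<1/3$,
$$\ln\mathbb E_{\nu_I}[e^\phi]=\sum_{i\ne I}\ln\big(1+p(e^{2\pi_i}-1)\big)\le p(e^2-1)\sum_i\pi_i\le\frac1{3\beta}\sum_i\pi_i.$$
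Average over $W$, and use (9) together with $\mathbb E\sum_i\pi_i=\mathbb E|H|$. ∎

**Proof of Lemma 3.** Condition on $W$, the test indices and the learner's coins. This fixes the learner's output, while the joint law of $H$ and the target remains their law given $W$. Consider the three possible actions at a test example with index $i$.

- Abstaining costs $\alpha$.
- Answering $f(u_i)$ is wrong with probability at least $\pi_i/m_\beta\ge2\beta\alpha\pi_i$. Indeed, if $i\in H$ then some $g_j$ differs from $f$ at $u_i$, and $J$ is uniform and independent of $(W,g_1,\dots,g_{m_\beta})$.
- Any other answer is wrong whenever $i\notin H$, which has probability $1-\pi_i$.

Each of these costs is at least $2\beta\alpha\,\pi_i(1-\beta\pi_i)$. For the first, use $t(1-t)\le1/4$ with $t=\beta\pi_i$. The second is immediate. For the third, use $2\beta\alpha\pi_i\le1$ and $1-\beta\pi_i\le1-\pi_i$.

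The same bound holds for fractional abstention, whose cost is a convex combination of these. Each $i\ne I$ has $Q^\circ$-mass $w$, and $\pi_I=0$. So the average loss is at least
$$2\beta\alpha w\Big(\mathbb E|H|-\beta\,\mathbb E\sum_i\pi_i^2\Big).$$
By (3), the average of $\beta\alpha\,\mathrm D_k(P\|Q)$ is at most $\beta\alpha w\,\mathbb E|H|$. By Lemma 2, the difference is at least
$$\beta\alpha w\Big(\mathbb E|H|-2\beta\,\mathbb E\sum_i\pi_i^2\Big)\ge\beta\alpha w\Big(\frac{\mathbb E|H|}3-\beta\ln\frac1\rho\Big).$$
Substitute (2) and the value of $w$. ∎

**Proof of Lemma 4.** (a) Take functions attaining $\Gamma_m$ on samples of size $n$. They remain consistent with the first $r$ training examples. On $r$ test positions chosen uniformly without replacement, their errors cover the same fraction in expectation.

(b) Apply Lemma 3 to MMA with $k=\beta=\rho=1$, and take the supremum over $P_0$ and $f$. Together with Theorem 1(a), this gives $\alpha r\Delta_r/(480n)\le9\alpha\Delta_n$.

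(c) Take $f,g\in F$ that agree at $\xi_0$ and differ at $\xi_1$. Put mass $1/n$ on $\xi_1$ and the rest on $\xi_0$. The training sample misses $\xi_1$ with probability $(1-1/n)^n\ge1/4$. The independent test sample contains one copy of $\xi_1$ in expectation.

(d) Let $\mathcal E$ be the event in the statement, and suppose its probability $\rho$ exceeds $\delta$. Apply Lemma 3 to MMA with $P_0=P$, $r=n$ and $k=\beta=1$. Here $\gamma>4320\,n\Delta_n+120\ln(1/\delta)$, so the average excess is greater than
$$\frac\alpha{4n}\Big(36\,n\Delta_n+\ln\frac1\delta-\ln\frac1\rho\Big)>9\alpha\Delta_n.$$
This contradicts Theorem 1(a). ∎

### B.4 Proof from Section 4: estimating $\Delta_n$

**Proof of Lemma 5.** (a) Draw $2n$ points and split them uniformly into training and test halves. If $\Gamma_m\ge j$, then some trace of size at least $j$ lies inside the test half. For a fixed trace this has probability at most $2^{-j}$. Hence
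$$\mathbb E\,\Gamma_m\le\sum_{j\ge1}\min\{1,K2^{-j}\}\le\lg K+2.$$

(b) Among $n+1$ i.i.d. points, consider those at which some $g\in F$ differs from $f$ while agreeing with $f$ on the other $n$. These points form a star, so there are at most $s$ of them. By exchangeability, the probability that some member of $V$ errs on a given test example is at most $s/(n+1)$.

(c) Let $\lambda:=\max\{1,\log_{16}(N/b)\}$, so that $\lambda\le N/2$. Give mass $\lambda/n\le1/2$ to each of $\lfloor N/(2\lambda)\rfloor\ge N/(4\lambda)$ of the points, and call these points light. Their total mass is at most $1/2$. Put the remaining mass on another of the $N$ points.

Let $Z$ be the number of light points missed by the training sample. Using $1-t\ge4^{-t}$ on $[0,1/2]$ and $4\lambda\le4^\lambda$,
$$\mathbb EZ\ge\frac N{4\lambda4^\lambda}\ge\frac N{16^\lambda}\ge\frac b{16}.$$
The events of missing two different points are negatively correlated, so $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ$.

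Put $\theta:=b/(16\,\mathbb EZ)\le1$. Since $\min\{Z,b\}\ge\theta Z-(\theta Z)^2/(4b)$,
$$\mathbb E\min\{Z,b\}\ge\frac b{16}-\frac b{1024}-\frac1{64}\ge\frac b{32}.$$
Any $\min\{Z,b\}$ missed points form the trace of an $m$-fold error set. The functions defining that set agree with $f$ on the rest of the $N$ points, so they lie in $V$. Their errors cover mass $(\lambda/n)\min\{Z,b\}$, and therefore $\Delta_n\ge b\lambda/(32n)$. ∎
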